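# The Minimax Regret of Learning from Self-Selected Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

People rate the items they have chosen, and their choices depend on tastes that the platform cannot see. Schmit and Riquelme showed that averaging such ratings can cause linear regret. They obtained a logarithmic bound by assuming that unbiased feedback is available. We remove this assumption. With $K$ items, $T$ users, ordinary ratings and an unknown bounded preference distribution, we prove that the minimax regret is $\min\{K\sqrt T,\,K^{1/3}T^{2/3}\}$, up to one factor of $\log T$. The algorithm that attains the $K\sqrt T$ rate runs in polynomial time. It also has polylogarithmic regret whenever preferences take finitely many values.

## 1 Introduction

A rating reflects both an item and the person who chose it. Consider a restaurant guide. A restaurant with a low score is visited mostly by diners who love its cuisine, and they rate it generously. The top restaurant also attracts diners with no special liking for it. The scores shown today therefore shape the ratings collected tomorrow.

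Schmit and Riquelme [18] captured this loop in a simple model and proved two results. The first is that scores which converge to average ratings can have linear regret. The second is that greedy averaging has logarithmic regret if preferences are diverse and each user reports her value *with her private preference subtracted*. They note that ordinary ratings can be corrected when preferences are Bernoulli, but that their correction does not extend to general or unknown distributions.

We ask what a platform can achieve with ordinary ratings and no knowledge of the preference distribution.

### 1.1 Main results

We first address consistency. Three users who see suitably related scores yield an unbiased linear measurement of the item qualities, whatever the preference distribution.

We then address efficiency. We give an algorithm with regret $O(K\sqrt T\log T+K^2\log^3T)$. It needs no diversity, density or gap condition, and preferences may be correlated across items. Without retuning, its regret is $O(\log^3T)$ on each instance with finitely many preference types. These include the Bernoulli instances on which averaging fails.

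Finally, we prove a lower bound. For all $T\ge K\ge2$, the minimax regret lies between constant multiples of $\psi$ and $\psi\log T$, where
$$\psi=\psi(K,T)=\min\{K\sqrt T,\ K^{1/3}T^{2/3}\}.$$
With unbiased feedback the rate is $\sqrt{KT}$, up to logarithms. Over long horizons, self-selection thus costs a factor of about $\sqrt K$.

### 1.2 Related work

The closest work is [18], whose model we use. Later results on *exploration by heterogeneous users* include those of Chen, Frazier and Kempe [11] and Gan et al. [14]. The latter obtain bounded regret when every arm is best for some users. These papers do not treat ratings confounded by hidden preferences. To our knowledge, no earlier work determines the regret attainable from ordinary ratings in the model of [18].

In *social learning*, Besbes and Scarsini [8] and Acemoglu et al. [3] study learning the quality of one product from selected reviews. Chen, Li and Talluri [12] characterize the bias of average ratings for an assortment.

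In *econometrics*, the selection rule is that of the Roy model. Heckman and Honoré [15] show that price variation helps to identify that model, and our scores play the part of prices. Cherapanamjeri et al. [13] give efficient estimators under self-selection with Gaussian errors. The instrument-armed bandit algorithms of Kallus [16] assume that relative treatment effects do not depend on how a subject selects, which fails here. Our measurement uses the classical fact that surplus is the integral of demand. Estimating such an integral at a random point appears in Archer et al. [5], and in the work of Cesa-Bianchi, Colomboni and Kasy [10] on learning a tax rate.

From *linear bandits* we borrow three ideas: keeping the design independent of the responses [7], counting doublings of a determinant [1], and exploring by random perturbation [2, 4]. The new difficulty is that the feature vector of an action, here a vector of choice probabilities, is an unknown and possibly discontinuous function of the scores. Our lower bound combines Assouad's method [6] with moment matching for Gaussian mixtures [9, 19].

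### 1.3 Organization

Section 2 gives the model. Sections 3, 4 and 5 treat consistency, efficiency and optimality, and Section 6 concludes. Longer proofs are in the appendix.

## 2 Modeling the interaction

There are $K\ge2$ items with unknown qualities $Q\in[0,1]^K$, and $T\ge K$ users. User $t$ has private preferences $\theta_t\in[0,1]^K$, drawn from an unknown distribution $F$. Her value for item $i$ is
$$V_{it}=Q_i+\theta_{it}+\epsilon_{it}.$$
The pairs $(\theta_t,\epsilon_t)$ are i.i.d. over users. Given $\theta_t$, each $\epsilon_{it}$ is $1$-sub-Gaussian. Here a variable $X$ is called $v$-sub-Gaussian if $\mathbb E e^{uX}\le e^{u^2v^2/2}$ for all $u$.

The platform knows $K$ and $T$. It displays scores $s_t\in\mathbb R^K$, which may depend on past observations and on its own randomness. The user selects $a_t=a(s_t,\theta_t)$, where $a(s,\theta)$ is the least index maximizing $s_i+\theta_i$. The platform observes only $a_t$ and the rating $V_t=V_{a_tt}$.

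As in [18], the regret is
$$R_T=\sum_{t=1}^T\Big[\max_i(Q_i+\theta_{it})-(Q_{a_t}+\theta_{a_tt})\Big].$$
Let $r(s)$ be the expected regret of one user who sees $s$, so that $\mathbb ER_T=\mathbb E\sum_tr(s_t)$. Let $p(s)=\mathbb E\,e_{a(s,\theta)}$ be her vector of choice probabilities. A user whose best item is $i$ and who selects $a$ loses at most $(Q-s)_i-(Q-s)_a$. Hence
$$0\le r(s)\le2,\qquad r(s)\le2\|s-Q+Q_1\mathbf 1\|_\infty. \tag{1}$$
We write $\|v\|_A^2=v^\top Av$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Preferences and noise

The unit ranges are a normalization. If the qualities and preferences lie in known intervals of length $B$ and the noise is $B$-sub-Gaussian, we divide all quantities by $B$. The model allows additive noise that is independent of preferences, as in [18]. It also allows binary ratings $V_{it}\in\{0,2\}$ with conditional mean $Q_i+\theta_{it}$.

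### 2.2 Incentives

Users are myopic, take scores at face value and rate honestly, as in [18]. Unlike the greedy rule studied there, our algorithms experiment with the scores. They begin with a pilot study in which the scores are far enough apart to determine some users' choices.

## 3 Consistency

A rating mixes the quality of an item with the preference of its user. The total effect of preferences is unknown. However, choices alone reveal how that effect changes when the scores move.

**Definition.** A *probe* at $(m,\xi)\in\mathbb R^K\times\mathbb R^K$ displays $m+\xi$, $m$ and $m+U\xi$ to three successive users, where $U$ is uniform on $[0,1]$. Let $a,a',a''$ be their choices, and let $V,V'$ be the first two ratings. The output of the probe is
$$Y=V-V'+\xi_a-\xi_{a''}.$$

**Proposition 1.** *For every preference distribution,*
$$\mathbb EY=\langle Q-m,\ p(m+\xi)-p(m)\rangle .$$
*If $\|\xi\|_\infty\le2$, then $Y-\mathbb EY$ is $7$-sub-Gaussian.*

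The proof is in the appendix. The third user measures the change in perceived surplus between the two score vectors. Subtracting this change cancels the preference terms.

### 3.1 A pilot study

A *pilot of size $n$* runs $n$ probes at $(2e_1,\,2e_i-2e_1)$ for each $i\ge2$. Let $q_i$ be their average output minus $2$, and put $q_1=0$. Since $p(2e_i)=e_i$, Proposition 1 shows that
$$q_i-(Q_i-Q_1)\ \text{ is }\ (7/\sqrt n)\text{-sub-Gaussian}. \tag{2}$$
Assigning items at random would not achieve this. It would estimate $Q_i+\mathbb E\theta_i$, and the means $\mathbb E\theta_i$ may differ across items.

We say that an instance has *margin* $\Delta\in(0,2]$ if, almost surely, each suboptimal item loses at least $\Delta$ against the user's best item.

**Corollary 2.** *Suppose the platform runs a pilot of size $n$ and then always displays $q$.*

1. *If $n=\lceil(T/K)^{2/3}(\log K)^{1/3}\rceil$, then $\mathbb ER_T\le C(K\log K)^{1/3}T^{2/3}$.*
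2. *If the instance has margin $\Delta$ and $n=\lceil784\Delta^{-2}\log T\rceil$, then $\mathbb ER_T\le CK\Delta^{-2}\log T$.*

*Proof.* The pilot costs at most $6Kn$. By (1) and (2), each later user costs at most $14\sqrt{2\log(2K)/n}$ in expectation. This gives the first claim. For the second, all errors in (2) are below $\Delta/2$ in absolute value, except with probability $2K/T^2$. When they are, later users have no regret. ∎

The second bound has the form of Proposition 2 of [18]. It needs neither unbiased feedback nor the diversity condition used there, whose constant can be exponential in $K$. It does need the pilot and a known margin. (The bound in [18] is stated with the least gap between qualities. Its proof uses that gap as a margin, and we read it in that way.)

## 4 Efficiency

Each user in the pilot can cost a constant amount of regret. To improve on $T^{2/3}$, the platform must learn from scores that are already nearly right. It must also discover which comparisons between items matter to its users.

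### 4.1 Scoring algorithm

We make no attempt to optimize constants. Set
$$\ell=4\log T,\quad \beta=12\sqrt\ell,\quad \kappa=80\beta,\quad \lambda=2\kappa^2\ell,\quad N=\lceil64K\ell\rceil,\quad d_0=(\lambda K)^{-1/2}.$$

Run a pilot of size $\lceil1568\,\ell/d_0^2\rceil$, which takes $O(K^2\log^3T)$ users. For $i\ne j$, let $I_{ij}$ be the closed interval of length $d_0$ centered at $q_i-q_j$, and let $I_{ii}=\{0\}$. Then run epochs $k=0,1,\dots$, with $b=2^k$, until no users remain.

1. **Center.** Find $m$ with $m_i-m_j\in I_{ij}$ for all $i,j$. If there is none, display zero scores from now on.

2. **Design.** Set $M=\lambda I$. For each block $\nu=1,\dots,N$:
   - Draw $z$ uniformly from $\{-1,1\}^K$ and set $\xi_\nu=\kappa M^{-1/2}z$.
   - Display $m+\xi_\nu$ and $m$ to successive pairs of users. Let $X_\nu(t)$ be the sum of $e_a-e_{a'}$ over the first $t$ pairs, where $a,a'$ are the choices of a pair.
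   - Stop at the first $t\ge1$ with $\|X_\nu(t)\|_{M^{-1}}^2\ge t$ or $t=b$. Call this count $b_\nu$ and write $X_\nu=X_\nu(b_\nu)$.
   - Add $X_\nu X_\nu^\top/b_\nu$ to $M$.

3. **Measure.** For each $\nu$, run $b_\nu$ probes at $(m,\xi_\nu)$ on new users. Let $\bar Y_\nu$ be their average output, and set
$$\hat Q=m+M^{-1}\sum_\nu X_\nu\bar Y_\nu .$$

4. **Update.** Intersect each $I_{ij}$ with the closed interval of radius $\beta\|e_i-e_j\|_{M^{-1}}$ centered at $\hat Q_i-\hat Q_j$.

Step 1 is a system of difference constraints and can be solved by shortest paths. The algorithm therefore takes polynomial time.

### 4.2 Formal result

**Proposition 3.** *On every instance, the algorithm satisfies*
$$\mathbb ER_T\le C\big(K\sqrt T\log T+K^2\log^3T\big)
\qquad\text{and}\qquad
\mathbb E\sum_{t=1}^Tr(s_t)^2\le CK^2\log^3T .$$

The proof, given in the appendix, tracks each user's uncertainty about the items that could plausibly be her best. If this uncertainty is large on average, a random perturbation noticeably changes the choices. That doubles the determinant of $M$, which can happen only $O(K\log T)$ times in an epoch. Each epoch therefore halves the average uncertainty, up to a statistical error.

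The second inequality makes the algorithm adapt to easy instances.

**Corollary 4.** *Suppose every nonzero value of $r$ is at least $\Gamma>0$. Then the same algorithm, which does not know $\Gamma$, has*
$$\mathbb ER_T\le CK^2\Gamma^{-1}\log^3T .$$
*Such a $\Gamma$ exists whenever $F$ has finite support. For independent Bernoulli$(\alpha)$ preferences with $0<\alpha\le1/2$ and margin $\Delta$, one can take $\Gamma=\alpha^2(1-\alpha)^{K-2}\Delta$.*

*Proof.* The bound follows from $r\le r^2/\Gamma$. If $F$ has finite support, then $r$ takes finitely many values. In the Bernoulli case, suppose some type selects a suboptimal item $j$ while her best item is $i$. Setting her other preferences to zero changes neither fact. The resulting type has probability at least $\alpha^2(1-\alpha)^{K-2}$ and loses at least $\Delta$. ∎

### 4.3 Remarks

These bounds are compatible with the linear regret shown in [18]. That result concerns scores that track the average rating of each item. Our scores also use the way choices respond to what is displayed.

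The algorithm never estimates $F$. It only measures changes in choice probabilities along $O(K\log T)$ directions per epoch.

## 5 Optimality

No platform can do substantially better than the better of our two algorithms.

**Proposition 5.** *Let $T\ge K\ge2$. For every platform there is an instance, with preferences independent across items, on which $\mathbb ER_T\ge c\,\psi(K,T)$. There is also such an instance with i.i.d. $N(0,1)$ noise, independent of preferences, on which $\mathbb ER_T\ge c\,\psi(K,T)/\log^5K$.*

The proof is in the appendix. It raises the quality of an item and lowers the preferences for it, so that its market share and its ratings barely change. To detect the change, the platform must either wait for faint effects on other items or push users into clearly wrong choices. These two options give the two terms of $\psi$.

**Corollary 6.** *For all $T\ge K\ge2$,*
$$c\,\psi(K,T)\ \le\ \inf_{\text{platforms}}\ \sup_{\text{instances}}\ \mathbb ER_T\ \le\ C\,\psi(K,T)\log T .$$

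*Proof.* The lower bound is Proposition 5. If $T\le K^4$, then $\psi=K^{1/3}T^{2/3}$ and Corollary 2 applies. If $T>K^4$, then $\psi=K\sqrt T$ and $K^2\log^3T\le CK\sqrt T$, so Proposition 3 applies. ∎

For comparison, suppose the platform receives the unbiased feedback $Q_{a_t}+\epsilon_{a_tt}$. It can then display upper confidence bounds. When $s\ge Q$, a user who selects $a$ loses at most $s_a-Q_a$, so the usual sum of confidence widths gives regret $O(\sqrt{KT\log T})$. The case $\theta\equiv0$ is a standard bandit and gives $\Omega(\sqrt{KT})$. Up to logarithms, self-selection therefore multiplies the minimax regret by $\min\{\sqrt K,(T/K)^{1/6}\}$.

## 6 Discussion

Ordinary ratings suffice for consistent and efficient learning, even when the preference distribution is unknown. Selection bias still has an unavoidable cost, which we have determined up to logarithmic factors.

### 6.1 Future work

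A factor of $\log T$ remains in Corollary 6, and we do not know whether $\log^3T$ can be reduced to $\log T$ in Corollary 4. Our pilot needs scores that can outweigh preferences. It is open whether the $K\sqrt T$ rate survives when scores are confined to a range too narrow for this. Feature-based and low-rank models of quality are another natural direction.

### 6.2 The bigger picture

The influence of scores on choices creates the bias in ratings, and the same influence lets a platform remove it. A platform that varies its scores, and records what each user saw, can recover quality differences without changing the question it asks.

## A Appendix

### Proof of Proposition 1

Let $g(s,\theta)=\max_i(s_i+\theta_i)$ and $G(s)=\mathbb Eg(s,\theta)$. For fixed $\theta$, the function $u\mapsto g(m+u\xi,\theta)$ is continuous and piecewise linear. Outside a finite set, its derivative is $\xi_{a(m+u\xi,\theta)}$. Therefore
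$$\mathbb E\xi_{a''}=G(m+\xi)-G(m).$$
For the first user, $V+\xi_a=(Q-m)_a+g(m+\xi,\theta)+\epsilon_a$. The same identity with $\xi=0$ holds for the second user. Thus
$$\mathbb E[V+\xi_a]=\langle Q-m,p(m+\xi)\rangle+G(m+\xi),\qquad \mathbb EV'=\langle Q-m,p(m)\rangle+G(m).$$
Subtracting gives the formula for $\mathbb EY$.

Let $\|\xi\|_\infty\le2$. Without its two noise terms, $Y$ lies in $[-6,6]$. Given $U$ and the preferences, the noise terms are independent and $1$-sub-Gaussian. By Hoeffding's lemma, $Y-\mathbb EY$ is $\sqrt{38}$-sub-Gaussian. ∎

### Proof of Proposition 3

If $T<N$, both claims follow from $r\le2$. So assume $T\ge N$. We use throughout that $\ell\ge1$, $N\ge128\ell$ and $\lambda K\ge2N$.

Call the intervals *valid* if $Q_i-Q_j\in I_{ij}$ for all $i,j$. By (2), each pilot error exceeds $d_0/4$ in absolute value with probability at most $2e^{-\ell}$. If none does, the initial intervals are valid.

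Fix an epoch with $b\le T$ that starts with valid intervals, and condition on the past. A center exists because $Q$ is feasible. For the analysis, we let the epoch finish even if it passes time $T$. Let $d_{ij}$ be the length of $I_{ij}$ at its start, and put
$$D=Q-m-(Q_1-m_1)\mathbf 1,\qquad \phi(\xi)=p(m+\xi)-p(m),\qquad \phi_\nu=\phi(\xi_\nu).$$
Validity gives $|D_i-D_j|\le d_{ij}\le d_0$, and hence $\|D\|_2\le\sqrt K d_0$. The coordinates of $\phi(\xi)$ sum to zero, so a probe at $(m,\xi)$ has mean $\langle D,\phi(\xi)\rangle$.

**Contenders.** Fix a type $\theta$. Let $i^*=a(Q,\theta)$ and $h=a(m,\theta)$. Define the true and the perceived gaps by
$$\gamma_j=(Q+\theta)_{i^*}-(Q+\theta)_j\ge0,\qquad \eta_j=(m+\theta)_h-(m+\theta)_j\ge0 .$$
Since $\gamma_j-\eta_j+\eta_{i^*}=D_{i^*}-D_j$, we have
$$|\gamma_j-\eta_j+\eta_{i^*}|\le d_{i^*j}. \tag{3}$$
Call $j$ a *contender* if $\gamma_j\le2d_{i^*j}$. In particular, $i^*$ is a contender. Define
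$$w(\theta)=\max\{d_{i^*j}:j\text{ is a contender}\},\qquad W=\mathbb Ew(\theta).$$
These two quantities depend on the interval lengths but not on $m$.

Taking $j=h$ in (3) gives $\gamma_h+\eta_{i^*}\le d_{i^*h}$. So $h$ is a contender and $\eta_{i^*}\le w(\theta)$. Applying (3) again,
$$\eta_j\le\gamma_j+\eta_{i^*}+d_{i^*j}\le4w(\theta)\quad\text{for every contender }j. \tag{4}$$

**Regret of a perturbation.** Put $x(\xi,\theta)=\xi_{a(m+\xi,\theta)}-\xi_h$ and $x(\xi)=\mathbb E_\theta\, x(\xi,\theta)=\langle\xi,\phi(\xi)\rangle$.

Let $u\in[0,1]$ and $j=a(m+u\xi,\theta)$. Then $\xi_j\le\xi_{a(m+\xi,\theta)}$. This is trivial for $u=1$, and for $u<1$ it follows by adding the optimality inequalities of the two choices. The case $u=0$ shows that $x(\xi,\theta)\ge0$. Since $j$ is weakly preferred to $h$ at the scores $m+u\xi$,
$$\eta_j\le u(\xi_j-\xi_h)\le x(\xi,\theta).$$
If $j$ is a contender, then $\gamma_j\le2w(\theta)$. Otherwise $d_{i^*j}<\gamma_j/2$, and (3) gives $\gamma_j\le2\eta_j$. Taking expectations,
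$$r(m+u\xi)\le2W+2x(\xi)\qquad\text{for all }u\in[0,1]. \tag{5}$$

**Detecting unresolved types.** For a positive definite matrix $A$, call $\theta$ *$A$-unresolved* if some contender $j$ satisfies $8\beta\|e_j-e_h\|_{A^{-1}}\ge w(\theta)$. Let
$$Z(A)=\mathbb E\big[w(\theta)\mathbf 1\{\theta\text{ is }A\text{-unresolved}\}\big].$$
If $A\preceq A'$, then $Z(A')\le Z(A)$.

From now on, $M$ is the final matrix of the epoch and $M_\nu\preceq M$ is the matrix at the start of block $\nu$. A superscript $+$ marks quantities computed from the updated intervals, when these are valid. Intervals only shrink, so new contenders are old contenders and $w^+\le w$. If $\theta$ is not $M$-unresolved, every contender $j$ satisfies
$$d^+_{i^*j}\le2\beta\big(\|e_{i^*}-e_h\|_{M^{-1}}+\|e_j-e_h\|_{M^{-1}}\big)\le w(\theta)/2 .$$
Hence
$$W^+\le W/2+Z(M). \tag{6}$$

We claim that for fixed $A$ and $\xi=\kappa A^{-1/2}z$,
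$$\mathbb P\big(x(\xi)\ge Z(A)/32\big)\ge1/16. \tag{7}$$
For a unit vector $v$, the variable $\langle z,v\rangle$ is symmetric, with second moment $1$ and fourth moment at most $3$. The Paley–Zygmund inequality gives $\mathbb P(\langle z,v\rangle\ge1/2)\ge3/32$.

Take an $A$-unresolved type, and let $j$ be the least contender witnessing this. With probability at least $3/32$,
$$\xi_j-\xi_h\ge\tfrac\kappa2\|e_j-e_h\|_{A^{-1}}\ge5w(\theta).$$
Her choice $a=a(m+\xi,\theta)$ satisfies $\xi_a-\eta_a\ge\xi_j-\eta_j$. On the event above, (4) therefore gives $x(\xi,\theta)\ge w(\theta)$. It follows that $x(\xi)$ is at least
$$Z'(\xi)=\mathbb E_\theta\big[w(\theta)\mathbf 1\{\theta\text{ is }A\text{-unresolved and }x(\xi,\theta)\ge w(\theta)\}\big].$$
This variable lies in $[0,Z(A)]$ and has mean at least $3Z(A)/32$. So it is at least $Z(A)/32$ with probability at least $1/16$, which proves (7).

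**The design step.** We work on the following events.

- **(E1)** $\|\xi_\nu\|_\infty\le1$ for all $\nu$.
- **(E2)** For all $\nu$ and $t\le b_\nu$,
$$|\langle X_\nu(t)-t\phi_\nu,D\rangle|\le d_0\sqrt{2t\ell},\qquad |\langle X_\nu(t)-t\phi_\nu,\xi_\nu\rangle|\le2\|\xi_\nu\|_\infty\sqrt{2t\ell}.$$
- **(E3)** At least $N/32$ blocks have $x(\xi_\nu)\ge Z(M_\nu)/32$.

Given $M_\nu$, each coordinate of $\xi_\nu$ is $(\kappa/\sqrt\lambda)$-sub-Gaussian. So each of the $NK$ inequalities in (E1) fails with probability at most $2e^{-\ell}$. For (E2), condition on the past and on $\xi_\nu$, and extend the block to $b$ pairs by independent fictitious users. By Hoeffding's inequality, each of the $2Nb$ resulting inequalities fails with probability at most $2e^{-\ell}$. By (7), the count in (E3) stochastically dominates a Binomial$(N,1/16)$ variable. So (E3) fails with probability at most $e^{-N/128}\le e^{-\ell}$.

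The stopping rule gives $\|X_\nu\|_{M_\nu^{-1}}\le\sqrt{b_\nu-1}+\sqrt{2/\lambda}\le2\sqrt{b_\nu}$. Also, $\|\xi_\nu\|_{M_\nu}=\kappa\sqrt K$. By Cauchy–Schwarz, (E1) and (E2),
$$x(\xi_\nu)\le\frac{2\kappa\sqrt{Kb_\nu}+2\sqrt{2b_\nu\ell}}{b_\nu}\le3\kappa\sqrt{K/b_\nu}. \tag{8}$$

Call a block *short* if $b_\nu<b$. Block $\nu$ multiplies the determinant by $1+\|X_\nu\|^2_{M_\nu^{-1}}/b_\nu$, which is at least $2$ for a short block. Since $\|X_\nu\|_2^2\le2b_\nu^2$, we have $\operatorname{tr}M\le\lambda K+2Nb\le\lambda K(1+T)$. Hence $\det M\le\lambda^K(1+T)^K$, and the number of short blocks is at most
$$K\log_2(1+T)<K\ell\le N/64. \tag{9}$$
So one of the blocks counted in (E3) is not short. Applying (8) to that block gives
$$Z(M)\le Z(M_\nu)\le96\kappa\sqrt{K/b}. \tag{10}$$

**The new intervals are valid.** By the definition of $M$,
$$\hat Q-m-D=M^{-1}\Big[-\lambda D+\sum_\nu X_\nu\big(\bar Y_\nu-\langle D,\phi_\nu\rangle\big)+\sum_\nu X_\nu\langle D,\phi_\nu-X_\nu/b_\nu\rangle\Big].$$
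Take the inner product with $v=e_i-e_j$. Write $\zeta=\|v\|_{M^{-1}}$ and $y_\nu=\langle v,M^{-1}X_\nu\rangle/\sqrt{b_\nu}$, so that $\sum_\nu y_\nu^2\le\zeta^2$. We bound the three terms in absolute value.

- The first is at most $\zeta\sqrt\lambda\,\|D\|_2\le\zeta$.
- Condition on the whole design step, with (E1) holding. The probes use new users, so by Proposition 1 the second term is $7\zeta$-sub-Gaussian. It is at most $7\zeta\sqrt{2\ell}$, except with probability $2e^{-\ell}$.
- By (E2), the third is at most $d_0\sqrt{2\ell}\sum_\nu|y_\nu|\le\zeta d_0\sqrt{2N\ell}\le\zeta\sqrt\ell$.

The total is at most $\beta\zeta$. Since $\langle v,m+D\rangle=Q_i-Q_j$, the updated intervals are valid.

**Summing over epochs.** Block $\nu$ accounts for $5b_\nu$ users across steps 2 and 3. By (9), epoch $k$ has at least $2N2^k$ users. Thus only epochs with $2^k\le T/N$ begin by time $T$.

Each such epoch uses at most $NK+2Nb+1+K^2\le5T^2$ events, each failing with probability at most $2e^{-\ell}=2T^{-4}$. Including the pilot, all of them hold except with probability $12/T$. The exceptional event contributes $O(1)$ to both claimed bounds. Assume that it does not occur.

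Let $W_k$ be the value of $W$ in epoch $k$. We have $W_0\le d_0\le1$. By (6) and (10),
$$W_{k+1}\le W_k/2+96\kappa\sqrt{K/2^k}.$$
Induction gives $W_k\le500\kappa\sqrt{K/2^k}$. By (5) and (8), every user belonging to block $\nu$ has
$$r(s_t)\le1006\,\kappa\sqrt{K/b_\nu}.$$
Epoch $k$ therefore adds at most $CN\kappa^2K$ to $\sum_tr(s_t)^2$, and at most $CN\kappa\sqrt{K2^k}$ to $\sum_tr(s_t)$. Summing over $2^k\le T/N$ gives $CK^2\ell^3$ and $C\kappa\sqrt{KNT}\le CK\ell\sqrt T$, respectively. The pilot adds at most $CK^2\ell^3$ to each sum. ∎

### Proof of Proposition 5

For $K=2$, take $\theta\equiv0$ and standard normal noise. Every policy has regret at least $\sqrt{(K-1)T}/27$ on some $K$-armed unit-variance Gaussian bandit with means in $[0,1]$ [17, Theorem 15.2]. This gives both claims.

Now let $K\ge3$ and $n=K-1$. Notation introduced below is local to this proof. We treat two cases together:

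- binary ratings in $\{0,2\}$, with $L=2$;
- standard normal noise, with $L=\lceil\log_2K\rceil$.

For $u\in[0,1]$, let $H(u)$ be the law of a rating with mean $1/4+u$. In both cases, $\mathrm{KL}(H(u)\|H(u'))\le3(u-u')^2$. For a small absolute constant $c_0\le1/4$, set
$$\tau=c_0\min\big\{K/\sqrt T,\ (K/(LT))^{1/3}\big\}\le\tfrac14,\qquad \delta=\frac{\tau}{9L^3}.$$
It suffices to find an instance with regret at least $c\,\delta T/L$, since $\delta T/L\ge c\,\psi/L^{13/3}$.

**Matching moments.** Let $x_0=0$, and for $1\le l\le L$ let
$$x_l=\tfrac34-\tfrac14\cos\frac{(2l-1)\pi}{2L}.$$
The numbers $0,\frac14,x_1,\dots,x_L$ are at least $L^{-2}$ apart. For $l\ge1$, the distance from $x_l$ to either end of $[1/2,1]$ is at least $1/(8L^2)\ge\delta$.

Let $\mathsf T_j$ be the Chebyshev polynomials. The Lagrange basis for $x_1,\dots,x_L$ is
$$P_k(x)=\frac1L\Big(1+2\sum_{j=1}^{L-1}\mathsf T_j(4x_k-3)\,\mathsf T_j(4x-3)\Big).$$
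Since $|\mathsf T_j'|\le j^2$ on $[-1,1]$, we have $|P_k'|\le3L^2$ on $[1/2,1]$.

Let $\pi$ be the probability vector on $\{1,\dots,L\}$ with $\pi_l\propto e^{-(L-l)/L}$, so that $\pi_l\ge1/(3L)$. Define
$$\pi'_k=\sum_{l=1}^L\pi_lP_k(x_l-\delta),\qquad \rho_k=\pi_k'/\pi_k .$$
Then $|\pi'_k-\pi_k|\le3L^2\delta$, so $|\rho_k-1|\le\tau$. By interpolation, every polynomial $f$ of degree less than $L$ satisfies
$$\sum_k\pi'_kf(x_k+\delta)=\sum_l\pi_lf(x_l). \tag{11}$$
In particular, $\pi'$ is a probability vector. We claim that
$$\mathrm{KL}\Big(\sum_l\pi_lH(x_l)\ \Big\|\ \sum_l\pi'_lH(x_l+\delta)\Big)\le C\tau^2/K. \tag{12}$$
For binary ratings, the two mixtures have equal means by (11), so they coincide.

For Gaussian ratings, translate both mixing distributions so that the second has mean zero. Both are then supported on $[-1/2,1/2]$. Let $\Delta_k$ be the difference of their $k$th moments. It is zero for $k<L$, and in general $|\Delta_k|\le k2^{1-k}\delta+\tau\le2\tau$. By Jensen's inequality, the second mixture density is at least $e^{-1/8}\varphi$, where $\varphi$ is the standard normal density. The difference of the densities is $\varphi\sum_k\Delta_k\mathrm{He}_k/k!$, where $\mathrm{He}_k$ are the Hermite polynomials. By their orthogonality,
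$$\mathrm{KL}\le\chi^2\le e^{1/8}\sum_{k\ge L}\Delta_k^2/k!\le C\tau^2/L! .$$
Since $L!\ge2^{L-1}\ge K/2$, this proves (12).

**The instances.** They are indexed by $\sigma\in\{0,1\}^n$. Item $K$ has $Q_K=1/4$ and $\theta_K\equiv1/4$. Item $i\le n$ has $Q_i=1/4+\delta\sigma_i$ and an independent preference in $\{x_0,\dots,x_L\}$.

Put $\omega=e^{-1/(nL)}$ and $f_l=(1-\omega)\omega^{L-l}$. For $l\ge1$, let
$$\mathbb P(\theta_i=x_l)=\begin{cases}f_l&\text{if }\sigma_i=0,\\ \rho_lf_l&\text{if }\sigma_i=1.\end{cases}$$
The remaining mass is at $x_0$. When $\sigma_i=0$, we have $\mathbb P(\theta_i\le x_l)=\omega^{L-l}$ for $0\le l\le L$.

Note that $f_l\ge1/(2nL)$ and $\sum_{l\ge1}f_l=1-e^{-1/n}\le1/n$. For either value of $\sigma_i$, the mass at $x_0$ is at least $\max\{1/2,\,1-5/(4n)\}$. Changing $\sigma_i$ moves the law of $\theta_i$ by at most $\tau/n$ in total variation. Let $\rho_0$ be the ratio of the masses at $x_0$ under $\sigma_i=1$ and $\sigma_i=0$. Then $|\rho_0-1|\le2\tau/n\le\tau$.

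**Preferences of the users who select an item.** Fix $\sigma$ and a score vector $s$. Write $j\succ i$ if $s_j>s_i$, or if $s_j=s_i$ and $j<i$. Let $a$ be the user's choice. Let $a^\circ$ be the first item under $\succ$ among those with the largest preference.

If $a\ne a^\circ$, then $a$ does not have the largest preference, and the user loses at least $L^{-2}-\delta\ge1/(2L^2)$. Hence
$$\mathbb P_\sigma(a\ne a^\circ)\le2L^2r_\sigma(s).$$
Suppose that $u$ of the first $n$ items precede item $i\le n$ under $\succ$. In the instance $\sigma=0$, for $l\ge1$,
$$\mathbb P_0(a^\circ=i,\ \theta_i=x_l)=f_l\,\omega^{(L-l+1)u}\,\omega^{(L-l)(n-1-u)}=(1-\omega)\omega^ue^{-(L-l)/L}.$$
This has the form $\alpha_i\pi_l$ for some $\alpha_i\ge0$. The same form holds for $l=0$ if we set $\pi_0=0$, because $\theta_K>0$.

Put
$$\mu_i(l)=\mathbb P_\sigma(a=i,\ \theta_i=x_l),\qquad E_i=\sum_{l=0}^L|\mu_i(l)-\alpha_i\pi_l| .$$
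The preference laws under $\sigma$ and under $0$ are within $\tau$ in total variation. Therefore
$$\sum_{i\le n}E_i\le4L^2r_\sigma(s)+2\tau. \tag{13}$$
Let $\alpha_i'=\min_{l\ge1}\mu_i(l)/\pi_l$. Then $\alpha_i'\ge\alpha_i-3LE_i$ and $\sum_i\alpha_i'\le1$. So we can write
$$\mu_i=\alpha_i'\pi+\tilde\mu_i,\qquad \tilde\mu_i\ge0,\qquad \sum_l\tilde\mu_i(l)\le4LE_i. \tag{14}$$

**Information in one observation.** Let $\sigma_i=0$. We compare the laws of $(a,V)$ under $\sigma$ and $\sigma+e_i$. Extend KL to finite measures by $\mathrm{KL}(f\|g)=\int(f\log(f/g)-f+g)$. This extension is homogeneous. By the log-sum inequality, it is subadditive under simultaneous decompositions of $f$ and $g$.

Consider first an event $\{a=j,\ \theta_j=y\}$ with $j\ne i$. By independence, its probability depends on $\sigma_i$ through one factor only: the probability that item $i$ loses to item $j$ when $\theta_j=y$. The set of values of $\theta_i$ for which it loses is either empty or contains $x_0$. So the event is either null in both instances, or its probability changes by a factor in $[1-2\tau/n,\,1+2\tau/n]$. The rating law on the event does not change. Since $\rho-1-\log\rho\le(\rho-1)^2$ for $|\rho-1|\le1/2$, these events together contribute at most $4\tau^2/n^2$.

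On the event $\{a=i\}$, the two rating measures are
$$\sum_l\mu_i(l)H(x_l)\qquad\text{and}\qquad\sum_l\rho_l\mu_i(l)H(x_l+\delta).$$
Split both according to (14). By (12), the part $\alpha_i'\pi$ contributes at most $C\alpha_i'\tau^2/K$. The part $\tilde\mu_i$ contributes at most
$$\sum_l\tilde\mu_i(l)\,(3\delta^2+\rho_l-1-\log\rho_l)\le8L\tau^2E_i .$$
By (13), the divergences summed over all $i$ with $\sigma_i=0$ are at most
$$C\tau^2\big(1/K+L\tau+L^3r_\sigma(s)\big). \tag{15}$$

**From information to regret.** We may assume that $\mathbb E_\sigma R_T\le\delta T$ for every $\sigma$, since otherwise we are done. Let $\mathcal P_\sigma$ be the law of the full history of scores, choices and ratings. The chain rule, (15) and $L^3\delta\le\tau$ give
$$\sum_{i:\sigma_i=0}\mathrm{KL}(\mathcal P_\sigma\|\mathcal P_{\sigma+e_i})\le C\big(\tau^2T/K+L\tau^3T\big)\le n/128,$$
provided $c_0$ is small enough. Let $v_i(\sigma)$ be the total variation distance between $\mathcal P_\sigma$ and $\mathcal P_{\sigma+e_i}$. By Pinsker's inequality and Cauchy–Schwarz,
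$$\sum_{i:\sigma_i=0}v_i(\sigma)\le n/16. \tag{16}$$

Suppose $\sigma_i=1$ and $\sigma_j=0$. Consider the event that $\theta_i=\theta_j>0$ and that all other preferences among the first $n$ items are zero. Its probability is at least
$$L\cdot\tfrac34(2nL)^{-2}\big(1-\tfrac5{4n}\big)^{n-2}\ge\frac{c}{Ln^2}.$$
On this event, item $i$ is best by at least $\delta$, and it is not selected if $j\succ i$. The events for different pairs are disjoint. Writing $\succ_t$ for the order given by $s_t$, we obtain
$$\mathbb E_\sigma R_T\ge\frac{c\,\delta}{Ln^2}\sum_{t=1}^T\ \sum_{i,j:\ \sigma_i=1,\ \sigma_j=0}\mathcal P_\sigma(j\succ_ti).$$
The average of the inner sum over $\sigma$ equals
$$2^{-n}\sum_\sigma\ \sum_{i<j:\ \sigma_i=\sigma_j=0}\big[\mathcal P_{\sigma+e_i}(j\succ_ti)+\mathcal P_{\sigma+e_j}(i\succ_tj)\big].$$
The two events in each bracket are complementary, so the bracket is at least $1-v_i(\sigma)-v_j(\sigma)$. By (16), the average is at least
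$$\frac{n(n-1)}8-\frac{n(n-1)}{16}\ge\frac{n^2}{32}.$$
Hence some $\sigma$ has $\mathbb E_\sigma R_T\ge c\,\delta T/L$, as required.

Finally, for a fixed platform and preference law, the expected regret is continuous in $Q$ under both rating models. The qualities may therefore be taken distinct, as they are in [18]. ∎
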